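# Regularization improves the learning curve of support vector machines on noiseless data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel support vector machines (SVMs) when the labels are noiseless and the two classes meet, without a gap, along a smooth hypersurface. We prove matching upper and lower bounds on the misclassification error as a function of the sample size $n$ and the regularization parameter. They show that violating margin constraints helps by a power of $n$, although every sample is separable. For the Laplace kernel in dimension $d\ge5$, the optimally regularized SVM has error of order $n^{-2d/(5d-2)}$, while the hard margin SVM has error at least $n^{-d/(3d-2)}$ up to logarithms. The results hold for every smooth closed boundary and generic smooth densities, provided the bandwidth is a sufficiently small constant. We also show that no bound on the excess hinge risk can give the faster rate.

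## 1 Introduction

The slack variables of the SVM are usually justified by label noise or by a lack of separability. With deterministic labels and a universal kernel neither reason applies, and the hard margin SVM is the natural estimator. We ask whether it is then also the best member of the family and, more generally, how the misclassification error depends on the regularization parameter $\lambda$.

The closest work is by Paccolat, Spigler and Wyart (2021). For smooth gapless boundaries and kernels with a singularity $|x-x'|^\xi$, they used scaling arguments to predict that the hard margin SVM has error of order $n^{-(d-1+\xi)/(3d-3+\xi)}$. Paccolat et al. (2021) applied this prediction to wide neural networks, and Cui et al. (2023) derived related predictions for Gaussian features. For linear classifiers in the proportional regime, Risau-Gusman and Gordon (2001) found that a tuned soft margin can improve on the hard margin. To our knowledge, the kernel learning curve for $\lambda>0$ was not known, nor whether regularization can change the exponent.

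Rigorous rates are usually obtained by bounding the excess hinge risk, which dominates the excess misclassification error (Zhang, 2004; Steinwart and Christmann, 2008). For the hard margin there are also radius–margin bounds, see Hanneke and Kontorovich (2026). Cabannes and Vigogna (2023) bypass the hinge risk in a regime where the convergence is exponential. In our setting it must be bypassed as well, since it never falls below the predicted hard margin rate.

We instead track the displacement of the decision boundary. We expand the objective around an explicit approximate solution, and use the curvature that the hinge loss acquires from the points near the margin. In fixed dimension this idea goes back to Pollard (1991) for the absolute loss and to Koo et al. (2008) for the linear SVM. Here the margin band shrinks and the number of relevant directions grows with $n$. We split each perturbation into a finite dimensional part and a remainder controlled by its norm, as in the analysis of projected estimators with Lipschitz losses (Della Vecchia et al., 2020). The subspace only has to resolve the $(d-1)$-dimensional boundary.

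Section 2 describes the setting and Section 3 constructs the approximate solution. Section 4 states and discusses the rates. The proofs are in the appendix.

**Main contributions.** Theorems 2 and 3 give matching upper and lower bounds on the error of the soft margin SVM. Corollary 4 identifies the optimal regularization and shows that it beats the hard margin by a power of $n$ when $\xi<d-1$. These results require a regularity condition on a limiting variational problem. Proposition 1 verifies it for every smooth closed boundary at small bandwidth, and for a spherical boundary at infinite bandwidth. Proposition 5 shows that the optimal rate cannot be derived from the hinge risk.

## 2 Setting and notations

Fix $d\ge2$ and $\xi>0$ with $d+\xi>5$, and set
$$k=d-1,\qquad s=\frac{d+\xi}{2},\qquad p=\frac{k}{k+\xi}.$$

**Assumption 1 (Data).** The set $\Omega\subset\mathbb R^d$ is nonempty, open and bounded, with $C^\infty$ boundary $\Gamma$. The label $y(x)$ equals $-1$ on $\Omega$ and $+1$ elsewhere. The input law $P$ has a bounded, compactly supported density $\rho$, which is $C^\infty$ and positive near $\Gamma$.

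Let $\mathcal X$ be a closed ball containing a neighbourhood of the support, and let $\nu$ be the outer normal of $\Gamma$. In a tube around $\Gamma$ we use the coordinates $x=u+t\nu(u)$, with $u\in\Gamma$ and $|t|\le t_0$. There $y=\operatorname{sign}t$ and $dP=q(u,t)\,du\,dt$, with $q$ smooth and positive.

**Assumption 2 (Kernel).** The hypothesis space is the Sobolev space $\mathcal H=H^s(\mathcal X)$. It carries a semi-inner product whose seminorm $\|f\|$ is equivalent either to $\|f\|_{H^s}$ or to $\inf_{b\in\mathbb R}\|f-b\|_{H^s}$.

The second case corresponds to an unpenalized offset.

**Example 1.** The following choices satisfy Assumption 2 (see Wendland, 2005, Chapter 10).

(a) The Matérn kernel $K((x-x')/\sigma)$ with bandwidth $\sigma$, where $K$ has Fourier transform $(1+|\omega|^2)^{-s}$. For $\xi=1$ this is a multiple of the Laplace kernel.

(b) The kernel $-|x-x'|^\xi$ with an offset, for $0<\xi<2$. This is the infinite bandwidth limit used by Paccolat, Spigler and Wyart (2021).

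Let $x_1,\dots,x_n$ be independent draws from $P$, with labels $y_i=y(x_i)$ and empirical measure $P_n$. For $\lambda>0$, the SVM $\hat f_\lambda$ is any measurable choice of minimizer of
$$\widehat L_\lambda(f)=P_n(1-yf)_++\frac\lambda2\|f\|^2 .$$
The hard margin SVM $\hat f_0$ minimizes $\|f\|$ subject to $y_if(x_i)\ge1$ for all $i$. The error and the hinge risk are
$$\operatorname{err}(f)=P(yf\le0),\qquad L(f)=P(1-yf)_+ .$$
Both Bayes risks are zero.

### 2.1 Notation

Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the distribution and the kernel, but not on $n$ or $\lambda$. Integrals over $\Gamma$ use surface measure and are evaluated at $t=0$. In the tube we write $f^\circ(u,t)=f(u,0)$.

## 3 The limiting profile

Suppose that $F$ has the sign of the label and vanishes on $\Gamma$ with normal derivative $a>0$. For $\lambda=w^3$, the population objective at $F/w$ is, to first order in $w$,
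$$w\Big(\int_\Gamma \frac qa+\frac12\|F\|^2\Big).$$
The next assumption asks that the Euler–Lagrange equation of this functional has a regular solution.

**Assumption 3 (Regular profile).** There are $F\in\mathcal H$, of class $C^3$ near $\Gamma$, and $\mu\in L^\infty(\Gamma)$ such that $F=0$ and $a:=\partial_tF>0$ on $\Gamma$, $yF>0$ on $\mathcal X\setminus\Gamma$, and
$$\langle F,\psi\rangle=\int_\Gamma\Big(\frac q{a^2}\,\partial_t\psi+\mu\psi\Big)\qquad\text{for all }\psi\in\mathcal H.\tag{1}$$

**Proposition 1.** Under Assumption 1, Assumption 3 holds in each of the following cases.

(a) The kernel is that of Example 1(a) and $\sigma\le\sigma_0$, where $\sigma_0>0$ depends only on $\xi$, $\Gamma$ and $\rho|_\Gamma$.

(b) The kernel is that of Example 1(b), $\Gamma$ is the unit sphere, and $\rho$ is constant on $\Gamma$.

The proof is in Appendix A. The bias of the SVM is governed by the following function on $\Gamma$:
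$$\beta=\frac{\partial_tq}{a^2}-\frac{q\,\partial_t^2F}{a^3}-\mu .\tag{2}$$
Our lower bounds assume $\beta\neq0$ in $L^\infty(\Gamma)$. This condition is generic. Indeed, (1) involves the density only through $\rho|_\Gamma$, so once these values are fixed, at most one normal derivative $\partial_t\rho|_\Gamma$ is excluded. In case (b) we will find
$$\beta=\frac q{a^2}\Big(\partial_t\log\rho+d-\frac\xi2\Big),\tag{3}$$
which is positive for a uniform density.

## 4 Statistical analysis

Throughout this section Assumptions 1–3 hold, $\lambda_*>0$ is a sufficiently small constant, and $n$ is sufficiently large. The proofs are in Appendix B.

### 4.1 The learning curve

**Theorem 2.** Let $\lambda\le\lambda_*$. Suppose that $\lambda\ge n^{-3/(3+2p)}$, or that $\xi\ge1$ and $\lambda\ge1/n$. Then
$$\mathbb E\operatorname{err}(\hat f_\lambda)\lesssim\lambda^{2/3}+\frac{\lambda^{(1-2p)/6}}{\sqrt n}.$$

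The next result shows that both terms are necessary. It also covers all smaller values of $\lambda$.

**Theorem 3.** Assume $\beta\ne0$, and let $\underline\lambda=(\log^4n/n)^{3/(1+2p)}$.

(a) If $\underline\lambda\le\lambda\le\lambda_*$, then with probability at least $1/2$,
$$\operatorname{err}(\hat f_\lambda)\gtrsim\lambda^{2/3}+\frac{\lambda^{(1-2p)/6}}{\sqrt n}.$$

(b) If $0\le\lambda\le\underline\lambda$ and $\xi<d-1$, then with probability at least $1/2$,
$$\operatorname{err}(\hat f_\lambda)\ge n^{-1/(1+2p)}(\log n)^{-C}.$$

Since $\underline\lambda\ll1/n$, the bounds match on the whole range of Theorem 2. The exponent in (b) equals $(d-1+\xi)/(3d-3+\xi)$, the predicted hard margin exponent.

### 4.2 Optimal regularization

**Corollary 4.** Assume $\beta\neq0$ and $\xi<d-1$. Then
$$\inf_{0\le\lambda\le\lambda_*}\mathbb E\operatorname{err}(\hat f_\lambda)\asymp n^{-\frac{2}{3+2p}}=n^{-\frac{2(d-1+\xi)}{5d-5+3\xi}},$$
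and this order is attained at $\lambda=n^{-3/(3+2p)}$. The expected error of the hard margin SVM is larger by a positive power of $n$.

The hinge risk behaves differently.

**Proposition 5.** If $\xi<d-1$ and $0\le\lambda\le\lambda_*$, then
$$\mathbb E L(\hat f_\lambda)\gtrsim\max\{\lambda^{1/3},\,n^{-1/(1+2p)}\}.$$

Hence no argument based on $\operatorname{err}\le L$ can prove Corollary 4. At the optimal $\lambda$, the error is at most of the order of the square of the expected hinge risk.

### 4.3 Discussion of the results

The two terms have a simple interpretation. The margin band has width of order $w=\lambda^{1/3}$. Its two halves push the decision boundary in opposite directions and cancel to first order, which leaves a bias $w^2$. The penalty lets about $w^{-2p}$ pieces of the boundary move separately, and each piece is located using $nw^{1+2p}$ points. The random displacement is therefore $w(nw^{1+2p})^{-1/2}$. It decreases with $w$ exactly when $p>1/2$, that is, when $\xi<d-1$.

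Table 1 compares the exponents for the Laplace kernel. Its first row follows from Steinwart and Christmann (2008, Theorem 7.23), with approximation error $\lambda^{1/3}$ and eigenvalues $j^{-(d+1)/d}$.

*Table 1. Exponent of $1/n$ in the error for the Laplace kernel, $d\ge5$.*

| | $\lambda$ | Exponent | $d\to\infty$ | Type of bound |
|---|---|---|---|---|
| Oracle inequality | tuned | $\frac{d+1}{4d+1}$ | $1/4$ | upper |
| Theorem 3(b) | $0$ | $\frac{d}{3d-2}$ | $1/3$ | lower, up to logarithms |
| Theorems 2 and 3(a) | $1/n$ | $\frac{d+1}{3d}$ | $1/3$ | upper and lower |
| Corollary 4 | $n^{-3d/(5d-2)}$ | $\frac{2d}{5d-2}$ | $2/5$ | upper and lower |

We do not treat $d+\xi\le5$, and we do not claim that Assumption 3 holds at every bandwidth. For $\lambda$ below the range of Theorem 2 we prove only lower bounds, which is what Corollary 4 needs.

## A Proofs of Section 3

Facts (K1)–(K5) are stated in Appendix C.

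In both cases of Proposition 1 we take $F$ to be the representer of a functional $\psi\mapsto\int_\Gamma(\varphi\,\partial_t\psi+\mu\psi)$, with $\varphi$ and $\mu$ bounded. Since $k+\xi>4$, the derivatives of the kernel up to order four are $O(|x|^{c-k})$ near the origin, for some $c>0$. They are therefore uniformly integrable over $\Gamma$, and $F\in C^3$.

It suffices to obtain $\varphi a^2=c'q$ for some constant $c'>0$. Multiplying $F$ and $\mu$ by $(c')^{-1/3}$ then gives (1).

### A.1 Proof of Proposition 1(a)

We look for
$$F(x)=\sigma^{-k}\int_\Gamma\big[\varphi(z)\,\sigma\partial_{\nu(z)}+\mu(z)\big]K\Big(\frac{x-z}\sigma\Big)\,dz.\tag{4}$$

*Step 1: boundary operators.* Write the traces of (4) as
$$F|_\Gamma=A_{00}\mu+A_{01}\varphi,\qquad \sigma\partial_tF|_\Gamma=A_{10}\mu+A_{11}\varphi .$$
The function $\sigma^{-d}K((x-z)/\sigma)$ is the kernel of $(1-\sigma^2\Delta)^{-s}\in\Psi^{-2s}$. In the coordinates $(u,t)$, this operator has principal symbol $(1+|\omega|^2+\omega'^2)^{-s}$, where $\omega$ is the tangential frequency and $\omega'$ the normal one. Restricting both arguments of a kernel to $t=0$, and multiplying by $\sigma$, integrates its symbol against $d\omega'/2\pi$. Hence $A_{ij}\in\Psi^{1-2s+i+j}(\Gamma)$, with principal symbol
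$$\frac1{2\pi}\int_{\mathbb R}(\mathrm i\omega')^i(-\mathrm i\omega')^j(1+|\omega|^2+\omega'^2)^{-s}\,d\omega' .$$
The integral converges because $2s>3$. It vanishes by parity when $i\ne j$, so $A_{01},A_{10}\in\sigma\Psi^{1-2s}$.

The operator $A_{00}$ is elliptic. By (K5) it is invertible for small $\sigma$, and $A_{00}^{-1}A_{01}\in\sigma\Psi^0$. We set $\mu=-A_{00}^{-1}A_{01}\varphi$. Then $F|_\Gamma=0$ and $\sigma\partial_tF|_\Gamma=\Lambda\varphi$, where
$$\Lambda=A_{11}-A_{10}A_{00}^{-1}A_{01}$$
has principal symbol $c_s(1+|\omega|^2)^{3/2-s}$ with $c_s>0$.

*Step 2: the nonlinear equation.* We solve $\mathcal N(\varphi):=\varphi(\Lambda\varphi)^2-q=0$ in the algebra $H^N(\Gamma)$, for an integer $N>k/2$. Let $\varphi_0=(q/c_s^2)^{1/3}$. By (K5), $\Lambda\varphi_0=c_s\varphi_0+O(\sigma)$. Hence
$$\mathcal N(\varphi_0)=O(\sigma),\qquad \mathcal N'(\varphi_0)=c_s^2\varphi_0^2\,(I+2\Lambda/c_s)+O(\sigma).$$
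The principal symbol of $I+2\Lambda/c_s$ is at least one, so $\mathcal N'(\varphi_0)^{-1}$ is bounded uniformly for small $\sigma$. The second derivative of $\mathcal N$ is uniformly bounded on bounded sets. The contraction principle thus gives a solution $\varphi=\varphi_0+O(\sigma)$. Uniformly on $\Gamma$,
$$\varphi\asymp1,\qquad \Lambda\varphi\asymp1,\qquad \mu=O(\sigma).$$

*Step 3: the sign near $\Gamma$.* The function $K$ is radial and strictly decreasing in the radius. Therefore
$$\Theta(l)=-\int_{\mathbb R^k}\partial_lK(v,l)\,dv$$
satisfies $\Theta(l)/l\ge c$ for $0<|l|\le1$. In (4), substitute $z=u+\sigma v+O(\sigma^2|v|^2)$ with $v$ tangent at $u$. The first two derivatives of $K$ are dominated by an integrable function of $v$. So, as $\sigma\to0$,
$$\partial_l[F(u,\sigma l)]\to\varphi_0(u)\Theta'(l)$$
uniformly in $u$ and $|l|\le1$. Since $F(u,0)=0$, we get $yF>0$ for $0<|t|\le\sigma$.

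*Step 4: the sign away from $\Gamma$.* Let $b=\operatorname{dist}(x,\Gamma)\ge\sigma$ and $y=y(x)$. There is $R_0>0$ such that, for every $z\in\Gamma$, the open ball of radius $R_0$ centered at $z-yR_0\nu(z)$ lies in the class opposite to $x$. Hence $|x-z+yR_0\nu(z)|\ge b+R_0$, that is,
$$y\langle x-z,\nu(z)\rangle\ge b-\frac{|x-z|^2-b^2}{2R_0}.$$
For a small constant $c$, it follows that
$$|x-z|\le b+c\sqrt\sigma\quad\Longrightarrow\quad \frac{y\langle x-z,\nu(z)\rangle}{|x-z|}\ge\frac{b}{2(b+c\sqrt\sigma)}\ge\frac{\sqrt\sigma}4 .$$

As a function of the radius, $K$ satisfies $-K'\asymp K$ on $[1,\infty)$. The integrand in (4), multiplied by $y$, therefore equals
$$\Big|K'\Big(\frac{|x-z|}\sigma\Big)\Big|\Big(\varphi(z)\frac{y\langle x-z,\nu(z)\rangle}{|x-z|}+O(\sigma)\Big).$$
It is positive when $|x-z|\le b+c\sqrt\sigma$. The points $z$ within $\sigma$ of a nearest point to $x$ contribute at least $c\sigma^{k+1/2}K(b/\sigma)$ to the integral. The points with $|x-z|>b+c\sqrt\sigma$ contribute $O(e^{-c'/\sqrt\sigma}K(b/\sigma))$. Thus $yF(x)>0$ for small $\sigma$. ∎

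### A.2 Proof of Proposition 1(b)

The functional $\psi\mapsto\int_\Gamma\partial_t\psi$ vanishes on constants. By the divergence theorem, its representer is
$$F(x)=c-\xi(\xi+d-2)\int_{|z|\le1}|x-z|^{\xi-2}\,dz ,$$
where we choose $c$ so that $F|_\Gamma=0$. At $x=le$ with $|e|=1$, the radial derivative of $F$ is a positive multiple of
$$I(l)=\int_\Gamma|le-z|^{\xi-2}\langle z,e\rangle\,dz.$$
Pairing $z$ with its reflection in $e^\perp$ shows that $I(l)>0$ for $l>0$. Both $a$ and $q$ are constant on $\Gamma$, so Assumption 3 holds after rescaling, with $\mu=0$.

Finally, $I(l)=l^{\xi-2}I(1/l)$, so $\partial_t^2F/a=I'(1)/I(1)=\xi/2-1$. Together with $q=\rho\,(1+t)^k$, this gives (3). ∎

## B Proofs of Section 4

### B.1 Decomposition of the objective

For small $w>0$ define
$$f_w=F/w,\qquad \mathcal B=\{x\in\mathcal X:yf_w<1\},\qquad \varepsilon=(nw^{1+2p})^{-1/2},\qquad r=w+\varepsilon .$$
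When $\lambda=w^3$, the rate in Theorems 2 and 3(a) equals $wr$.

By Assumption 3, $|F|\gtrsim|t|$ in the tube and $|F|\gtrsim1$ in the rest of $\mathcal X$. Moreover $\mathcal B=\{t_-(u)<t<t_+(u)\}$, where
$$t_\pm=\pm\frac wa-\frac{\partial_t^2F}{2a^3}\,w^2+O(w^3).\tag{5}$$

The *gain* of $\delta\in\mathcal H$ is $G(\delta)=\widehat L_{w^3}(f_w)-\widehat L_{w^3}(f_w+\delta)$. Expanding the loss and the penalty gives
$$G(\delta)=Z(\delta)+R(\delta)-D(\delta)-\frac{w^3}2\|\delta\|^2,\tag{6}$$
where
$$Z(\delta)=(P_n-P)[y1_{\mathcal B}\delta],\qquad R(\delta)=P[y1_{\mathcal B}\delta]-w^3\langle f_w,\delta\rangle,$$
$$D(\delta)=P_n\big[1_{\mathcal B}(yf_w+y\delta-1)_++1_{\mathcal B^c}(1-yf_w-y\delta)_+\big].$$
The exponents $\gamma,\eta$ and the function $S_f$ used below are those of (K1).

**Lemma 6.** There is a function $\beta_w$ with $\|\beta_w-\beta\|_\infty\lesssim w$ such that, for all $\delta\in\mathcal H$,
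$$P[y1_{\mathcal B}(\delta-\delta^\circ)]-w^3\langle f_w,\delta\rangle=-w^2\int_\Gamma\mu\delta+O(w^{3+\eta}\|\delta\|),\tag{7}$$
$$R(\delta)=w^2\int_\Gamma\beta_w\delta+O(w^{3+\eta}\|\delta\|).\tag{8}$$

*Proof.* By (5), the integrals of $t^j\operatorname{sign}t$ over $(t_-,t_+)$, for $j=0,1,2$, are
$$-\frac{\partial_t^2F}{a^3}w^2+O(w^3),\qquad \frac{w^2}{a^2}+O(w^4),\qquad O(w^4).$$
For almost every $u$, Taylor's formula gives
$$q\,(\delta-\delta^\circ)=q(u,0)\,\partial_t\delta(u,0)\,t+c(u)t^2+O(S_\delta(u)|t|^{2+\eta}),\qquad |c(u)|\lesssim S_\delta(u).$$
Integrating against $\operatorname{sign}t$, and using (K1b) and (1), we obtain (7). Expanding $q$ alone gives
$$P[y1_{\mathcal B}\delta^\circ]=w^2\int_\Gamma(\beta+\mu+O(w))\,\delta,$$
where the $O(w)$ term does not depend on $\delta$. Adding this to (7) gives (8). ∎

### B.2 Approximation along the boundary

Using a smooth triangulation, write $\Gamma$ as a finite union of smoothly embedded copies of $[0,1]^k$ with disjoint interiors. For small $h$ with $1/h\in\mathbb N$, divide each copy into cubes of side $h$. This gives $m\asymp h^{-k}$ *cells* $Q$. Polynomials and averages on a cell refer to the cube coordinates, and all polynomials have degree less than $s$.

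Divide each cell further into a fixed number of congruent *subcells*. By equivalence of norms on polynomials, this number can be chosen so that the following holds. Every nonzero polynomial has, on some subcell, constant sign and modulus at least half its supremum over the cell.

Let $Tf$ be the cellwise $L^2$ projection of $f(\cdot,0)$ onto polynomials, extended to be constant in $t$. For $0\le v\le h$, put
$$e_Q(f,v)=\sup_{u\in Q,\,|t|\le v}|f-Tf| .$$

**Lemma 7.** For all $f\in\mathcal H$,
$$\max_Qe_Q(f,v)\lesssim(h^{\xi/2}+v^\gamma)\|f\|,\qquad \sum_Qe_Q(f,v)^2\lesssim(h^\xi+v^2h^{-k})\|f\|^2 .$$

*Proof.* By (K2), there are polynomials $\pi_Q(u,t)$ with $|f-\pi_Q|\le E_Q$ on $Q\times[-h,h]$, where $\sum_QE_Q^2\lesssim h^\xi\|f\|^2$. Let $S_Q^2$ be the average of $S_f^2$ over $Q$, so that $\sum_QS_Q^2\lesssim h^{-k}\|f\|^2$.

For fixed $t$, the polynomial $\pi_Q(\cdot,t)-Tf$ is the projection of $\pi_Q(\cdot,t)-f(\cdot,0)$. The root mean square of the latter on $Q$ is at most $E_Q+|t|S_Q$. By equivalence of norms, $e_Q(f,v)\lesssim E_Q+vS_Q$, which gives the second bound. The first follows from the case $v=0$ and (K1a). ∎

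The next lemma converts the size of $f$ on $\Gamma$ into misclassification error.

**Lemma 8.** If $\|f\|\le N$, and $|f(u,0)|\ge b>0$ on a subset of $\Gamma$ of measure at least $\alpha$, then
$$\operatorname{err}(f)\gtrsim\alpha\min\{1,b\sqrt\alpha/N\}.$$

*Proof.* By (K1b) and Chebyshev's inequality, $S_f\le CN/\sqrt\alpha$ on a part of this subset of measure at least $\alpha/2$. For such $u$, the sign of $f(u,t)$ is constant for $|t|<\min\{t_0,b\sqrt\alpha/(CN)\}$. One half of this segment is misclassified. ∎

### B.3 The main inequality

For $\theta\in(0,1]$, the *cells of scale $\theta$* are those with $1/h=\lceil\theta^{-1}w^{-2/(k+\xi)}\rceil$. For them,
$$m\asymp\theta^{-k}w^{-2p},\qquad h^\xi\asymp\theta^\xi w^{2-2p}.$$
Let $v=Cw$ be such that $\mathcal B\subset\{|t|\le v\}$. Since $k+\xi>2$ and $\gamma>1-p$, we have $v\le h$ and $v^\gamma\le h^{\xi/2}$ once $w$ is small, depending on $\theta$.

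Given $\delta$, let $A_Q$ be the average of $|\delta(\cdot,0)|$ over $Q$, and set
$$T_Q=\sup_Q|T\delta|,\qquad e_Q=e_Q(\delta,v),\qquad M_Q=T_Q+e_Q .$$
Then $T_Q\lesssim A_Q\le\sup_Q|\delta(\cdot,0)|\le M_Q$. Let $H(z)=\min\{z,z^2\}$.

**Lemma 9.** Fix $\theta\in(0,1]$. Suppose that $\varepsilon\le\log^{-2}n$, with $w$ small and $n$ large depending on $\theta$. There are a constant $c_0>0$ and random variables $z_Q,W\ge0$ such that the following holds with probability at least $1-n^{-2}$. For every $\delta\in\mathcal H$,
$$G(\delta)+\frac{w^3}8\|\delta\|^2+\frac{c_0w}{2m}\sum_{Q\text{ large}}H(M_Q)\le\frac wm\sum_{Q\text{ small}}z_QA_Q+W,\tag{9}$$
where $Q$ is called *large* if $M_Q>2z_Q/c_0$, and *small* otherwise. Moreover, for every $j\ge1$,
$$\mathbb Ez_Q^j\le C_{j,\theta}\,r^j,\qquad \mathbb EW^j\le C_j\big[w(\theta^\xi\varepsilon^2+w^{2+2\eta})\big]^j,\tag{10}$$
with $C_j$ independent of $\theta$.

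*Proof. Step 1: linear terms.* By Lemma 7, for $x\in\mathcal B$ the functional $\delta\mapsto(\delta-T\delta)(x)$ has norm $O(h^{\xi/2})$. By (K4) in the dual space, $|Z(\delta-T\delta)|\le V\|\delta\|$, where $V$ has an exponential tail at scale
$$h^{\xi/2}\sqrt{w/n}\asymp\theta^{\xi/2}w^2\varepsilon .$$
This term and the remainder in (8) satisfy
$$(V+Cw^{3+\eta})\|\delta\|\le\frac{w^3}4\|\delta\|^2+W,\qquad W:=\frac{(V+Cw^{3+\eta})^2}{w^3}.$$

Next let $\zeta_Q=\frac mw\sup|Z(\pi1_{\{u\in Q\}})|$, where the supremum is over polynomials $\pi(u)$ bounded by one on $Q$. These polynomials lie in a space of fixed dimension. By (K4), $\zeta_Q$ has an exponential tail at scale $\sqrt{m/(nw)}\asymp\theta^{-k/2}\varepsilon$. With $z_Q=C(\zeta_Q+r)$ and $C$ large,
$$|Z(T\delta)|+w^2\Big|\int_\Gamma\beta_w\delta\Big|\le\frac wm\sum_Qz_QA_Q .$$
The two tail bounds give (10). From (6) and (8) we obtain
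$$G(\delta)+D(\delta)+\frac{w^3}4\|\delta\|^2\le\frac wm\sum_Qz_QA_Q+W.\tag{11}$$

*Step 2: curvature.* For a subcell $Q'$, a sign $\varsigma$ and a dyadic $b\in[\varepsilon/16,1]$, consider the set
$$\{u\in Q',\ y=\varsigma,\ 1-b<yf_w<1\}.$$
Its probability is of order $wb/m$, so its expected number of sample points is at least $c\theta^k/\varepsilon\ge c\theta^k\log^2n$. By Chernoff's bound, with probability at least $1-n^{-3}$ every such set contains at least half its expected number. We work on this event.

Let $M_Q\ge2\varepsilon$, and suppose first that $T_Q\ge4e_Q$. Then $T_Q\ge\frac45M_Q\ge\varepsilon$. There are a subcell $Q'$ and a sign $\varsigma$ such that
$$\varsigma\delta\ge T_Q/2-e_Q\ge T_Q/4\quad\text{on }Q'\times[-v,v].$$
Take the largest dyadic $b\le\min\{1,T_Q/8\}$. Each sample point in the corresponding set contributes at least $T_Q/(8n)$ to $D(\delta)$. The cell therefore contributes at least $c\frac wmH(M_Q)$.

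If instead $T_Q<4e_Q$, then $H(M_Q)\le25e_Q^2$. By Lemma 7, $\frac wm\sum_Qe_Q^2\lesssim w^3\|\delta\|^2$. Combining the two cases, for some $c_0\in(0,1]$,
$$D(\delta)+\frac{w^3}8\|\delta\|^2\ge\frac{c_0w}m\sum_{Q:\,M_Q\ge2\varepsilon}H(M_Q).\tag{12}$$

*Step 3: absorption.* Since $r$ is small and $\varepsilon\le\log^{-2}n$, the tail bound gives $\max_Qz_Q\le c_0/2$ with probability at least $1-n^{-3}$. A large cell then satisfies $M_Q\ge2\varepsilon$ and
$$z_QA_Q\le\frac{c_0}2\min\{M_Q,1\}\,M_Q=\frac{c_0}2H(M_Q).$$
Inserting this bound and (12) into (11) proves (9). ∎

### B.4 Proof of Theorem 2

Take $w=\lambda^{1/3}$, $\theta=1$ and $\delta=\hat f_\lambda-f_w$, so that $G(\delta)\ge0$. In both cases of the theorem $\lambda\ge1/n$. Hence $\varepsilon\le n^{-(1-p)/3}$, and Lemma 9 applies. Put
$$U^2=\frac1m\sum_Qz_Q^2+\frac Ww .$$
By (10), $\mathbb EU^j\le C_jr^j$ for every $j\ge1$.

On small cells $A_Q\le M_Q\lesssim z_Q$, so (9) gives
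$$w\|\delta\|\lesssim U,\qquad \frac1m\sum_QH(M_Q)\lesssim U^2.$$
Since $z\le\sqrt{H(z)}+H(z)$, it follows that $\int_\Gamma|\delta|\lesssim U+U^2$.

Suppose that $U$ is below a small constant. Then $\|\delta\|_\infty\lesssim\|\delta\|+\int_\Gamma|\delta|\lesssim U/w$, so no point outside the tube is misclassified. A misclassified point in the tube has $|\delta|\ge|F|/w\gtrsim|t|/w$. It therefore satisfies
$$|t|\le Cw|\delta(u,0)|\qquad\text{or}\qquad\frac{|\delta-\delta^\circ|}{|t|}\ge\frac cw .$$
The first set has probability $O(wU)$. By (K1c), the second has probability $O((w\|\delta\|)^j)=O(U^j)$. Here we may always take $j=2$, and we may take $j=2d$ if $\xi\ge1$.

Thus $\operatorname{err}(\hat f_\lambda)\lesssim wU+U^j$, and this bound is trivial when $U$ is not small. Taking expectations,
$$\mathbb E\operatorname{err}(\hat f_\lambda)\lesssim wr+r^j+n^{-2}.$$

If $\lambda\ge n^{-3/(3+2p)}$, then $\varepsilon\le w$, so $r^2\le2wr$. If $\xi\ge1$ and $\lambda\ge1/n$, then $\varepsilon\le w^{1-p}\le w^{1/d}$, so $r^{2d}\lesssim wr$. Finally, $n^{-2}\le w^2\le wr$. ∎

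### B.5 Proof of Theorem 3(a)

We first show that $f_w$ can be improved by a definite amount. Inequality (9) will then force the minimizer to move the boundary.

**Lemma 10.** Suppose that $\beta\ne0$, $w$ is small and $nw$ is large. There is a constant $c_1>0$ such that, with probability at least $0.9$,
$$\sup_\delta G(\delta)\ge c_1w\min\{r,1\}^2.$$

*Proof.* Fix $b\in(0,1]$. Every $\delta$ with $\|\delta\|_\infty\le b$ satisfies $D(\delta)\le b\,P_n(|yf_w-1|\le b)$. By Markov's inequality, with probability at least $0.99$,
$$D(\delta)\le Cwb^2\quad\text{for all such }\delta.\tag{13}$$
Below, $\kappa>0$ is a small constant.

*Case $\varepsilon\le w$.* Fix a smooth $\psi$ with $\int_\Gamma\beta\psi=1$, and let $\delta=\kappa w\psi$. By (8), $R(\delta)=\kappa w^3(1+O(w))$. The standard deviation of $Z(\delta)$ is $O(\kappa w\sqrt{w/n})=O(\kappa w^{3+p})$. By (13), $D(\delta)\lesssim\kappa^2w^3$, and the last term of (6) is $O(\kappa^2w^5)$. Hence $G(\delta)\ge\kappa w^3/2$ with probability at least $0.9$.

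*Case $\varepsilon>w$.* Let $\bar\varepsilon=\min\{\varepsilon,1\}$. Take $m_0\asymp w^{-2p}$ bumps $\chi_j$ as in (K3), with centers on $\Gamma$, radius $w^{2/(k+\xi)}$ and disjoint supports. Put
$$\Sigma=\sum_j|Z(\chi_j)+R(\chi_j)|,\qquad N=nw/m_0\asymp\varepsilon^{-2}.$$
The centered sum $nZ(\chi_j)$ has second moment of order $N$ and fourth moment $O(N+N^2)$. Hölder's inequality gives
$$\mathbb E|Z(\chi_j)|\gtrsim\frac Nn(1+N)^{-1/2}\asymp\frac{w\bar\varepsilon}{m_0}.$$
For a centered variable $Z$ and a number $R$, we have $\mathbb E|Z|\le\mathbb E|Z+R|+|R|\le2\,\mathbb E|Z+R|$. Hence $\mathbb E\Sigma\gtrsim w\bar\varepsilon$.

Replacing $x_i$ by $x_i'$ changes $\Sigma$ by at most $(1_{\mathcal B}(x_i)+1_{\mathcal B}(x_i'))/n$. By the Efron–Stein inequality,
$$\frac{\operatorname{Var}\Sigma}{(w\bar\varepsilon)^2}\lesssim\frac1{nw\bar\varepsilon^2}=\max\Big\{w^{2p},\frac1{nw}\Big\}.$$
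So $\Sigma\gtrsim w\bar\varepsilon$ with probability at least $0.99$.

Now let $\delta=\kappa\bar\varepsilon\sum_j\operatorname{sign}\big(Z(\chi_j)+R(\chi_j)\big)\chi_j$. By (K3), $\|\delta\|^2\lesssim\kappa^2\bar\varepsilon^2w^{-2}$. By (6) and (13),
$$G(\delta)\ge\kappa\bar\varepsilon\,\Sigma-C\kappa^2w\bar\varepsilon^2\ge(c\kappa-C\kappa^2)\,w\bar\varepsilon^2 .$$
Choosing $\kappa$ small completes the proof. ∎

We now prove the theorem. Take $w=\lambda^{1/3}$ and $\delta=\hat f_\lambda-f_w$, which maximizes $G$. Here $\varepsilon\le\log^{-2}n$ and $r\le1$.

By (10), we can choose first $\theta$ and then $\lambda_*$ so small that $\mathbb EW\le c_1wr^2/40$. This fixes $\theta$, and from now on constants may depend on it. With probability at least $1/2$, inequality (9) holds together with
$$G(\delta)\ge c_1wr^2,\qquad W\le\frac{c_1}2wr^2,\qquad\frac1m\sum_Qz_Q^4\lesssim r^4 .$$
As in Section B.4, these bounds give $w\|\delta\|\lesssim r$. Hence $\|\hat f_\lambda\|\lesssim1/w$.

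Define $z(u)=z_Q$ on $Q$. Let $\phi(u)=|\delta(u,0)|$ on small cells and $\phi=0$ elsewhere. Then $\phi\lesssim z$, and (9) gives $\int_\Gamma z\phi\gtrsim r^2$. For every $\kappa>0$, the Cauchy–Schwarz inequality yields
$$r^2\lesssim\int_\Gamma z\phi\lesssim\kappa r^2+r^2\,|\{\phi\ge\kappa r\}|^{1/2}.$$
For a small constant $\kappa$, the set $\{\phi\ge\kappa r\}$ thus has measure bounded below. Since $\hat f_\lambda=\delta$ on $\Gamma$, Lemma 8 gives $\operatorname{err}(\hat f_\lambda)\gtrsim wr$. ∎

### B.6 Proof of Theorem 3(b)

Let $\tau=n^{-1/(1+2p)}$.

**Lemma 11.** If $\xi<k$, then $\mathbb E\|\hat f_0\|^2\lesssim\tau^{-2}$. Moreover, $\|\hat f_\lambda\|\le\|\hat f_0\|$ for every $\lambda\geq 0$.

*Proof.* Let $I=\{i:|F(x_i)|\le2\tau\}$ and $r_i=\frac12\min\{1,\min_{j\in I\setminus\{i\}}|x_i-x_j|\}$. With $\chi$ as in (K3), consider
$$f=\frac F\tau+\sum_{i\in I}y_i\,\chi\Big(\frac{\cdot-x_i}{r_i}\Big).$$
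The bumps have disjoint supports, so $y_if(x_i)\ge1$ both for $i\in I$ and for $i\notin I$.

For $l<1/2$ we have $\mathbb P(r_i\le l\mid x_i)\lesssim n\tau l^k$. Since $\xi<k$, this gives $\mathbb E[r_i^{-\xi}\mid x_i]\lesssim(n\tau)^{\xi/k}$. By (K3),
$$\mathbb E\|f\|^2\lesssim\tau^{-2}+(n\tau)^{1+\xi/k}=2\tau^{-2}.$$
The last claim follows from $\widehat L_\lambda(\hat f_\lambda)\le\frac\lambda2\|\hat f_0\|^2$. ∎

Write $f=\hat f_\lambda$. Set $w=\max\{\lambda^{1/3},\kappa\tau\}$, where $\kappa$ is a small constant, and let $\delta=f-f_w$. Then $\log^{-2}n\le\varepsilon\lesssim1$.

*Step 1: the gain.* With probability at least $0.9$,
$$G(\delta)\gtrsim w\log^{-4}n.\tag{14}$$
If $w^3=\lambda$, this follows from Lemma 10. Otherwise $w=\kappa\tau$ and $\lambda<w^3$. By Lemma 11 and Markov's inequality,
$$\widehat L_{w^3}(f)\le\frac{w^3}2\|\hat f_0\|^2\le C\kappa^2w .$$
On the other hand, $\widehat L_{w^3}(f_w)\ge\frac w2\|F\|^2$, and $\|F\|^2=\int_\Gamma q/a>0$ by (1). So (14) holds for small $\kappa$.

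We use cells of scale $1$ and cells of scale $\theta$, with
$$b=\log^{-5}n,\qquad\theta^\xi=\log^{-28}n,\qquad\alpha=\theta^k\log^{-18}n .$$
By Chernoff's bound and (K4), with probability at least $0.9$ the following also hold:

- $P_n(\mathcal B)\lesssim w$;
- at both scales, the part of $\mathcal B$ over each cell contains $O(\log^4n)$ sample points;
- $|Z(\psi-\psi^\circ)|\lesssim w^\gamma\sqrt{w/n}\,\|\psi\|$ for all $\psi\in\mathcal H$.

We work on these events. Since $G(\delta)\ge0$ and $\widehat L_{w^3}(f_w)\lesssim w$, we have $\|f\|\lesssim1/w$ and $\|\delta\|\lesssim1/w$.

We claim that $\{u:|f(u,0)|\ge b\}$ has measure at least $\alpha$. Lemma 8 then gives $\operatorname{err}(f)\gtrsim\alpha^{3/2}bw$, which proves the theorem. Suppose that the claim fails.

*Step 2: a lower bound on the boundary term.* On $\mathcal B$,
$$(1-yf)_+\ge1-y(f-f^\circ)-\min\{|f^\circ|,\,1+|f-f^\circ|\}.$$
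Let $J=P_n[1_{\mathcal B}\min\{|f^\circ|,1+|f-f^\circ|\}]$. Since $f-f^\circ=f_w+\delta-\delta^\circ$, this inequality and (7) give
$$G(\delta)\le J+Z(\delta-\delta^\circ)-w^2\int_\Gamma\mu f+O(w^{2+\eta}).$$
The second term is $O(w^{\gamma+p})$, and $\gamma+p>1$.

For the third term, note that $f$ has oscillation $O(1/w)$ and that $|f|<b$ somewhere on $\Gamma$. Hence $\int_\Gamma|f|\lesssim b+\alpha/w$, and the third term is $O(w^2+\alpha w)$. All terms other than $J$ are therefore $o(w\log^{-4}n)$. By (14),
$$J\gtrsim w\log^{-4}n.\tag{15}$$

*Step 3: an upper bound on the boundary term.* Call a cell of scale $\theta$ *bad* if $\sup_Q|f^\circ|>5b$. For a bad cell there are two possibilities. Either $e_Q(f,0)>b$, or else $\sup_Q|Tf|\ge4b$ and $|f^\circ|\ge b$ on some subcell. By Lemma 7 and the failure of the claim, the number of bad cells is at most
$$C\Big(\frac{h^\xi}{w^2b^2}+\alpha h^{-k}\Big)\lesssim w^{-2p}\log^{-18}n .$$
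Since $w^{-2p}/n=w\varepsilon^2\lesssim w$, the part of $\mathcal B$ over bad cells has empirical measure $O(w\log^{-14}n)$.

On the cells of scale $1$ we have $|f-f^\circ|\le2e_Q(f,v)$ in $\mathcal B$. Lemma 7 then gives
$$P_n\big[1_{\mathcal B}(1+|f-f^\circ|)^2\big]\lesssim\frac{\log^4n}n\sum_Q\big(1+e_Q(f,v)^2\big)\lesssim w\log^4n .$$
By the Cauchy–Schwarz inequality, the bad cells contribute $O(w\log^{-5}n)$ to $J$. The other cells contribute at most $5b\,P_n(\mathcal B)\lesssim w\log^{-5}n$. This contradicts (15). ∎

### B.7 Proofs of Corollary 4 and Proposition 5

If $\xi<k$, then $p>1/2$. The first term in Theorem 3(a) increases with $\lambda$ and the second decreases. Both equal $n^{-2/(3+2p)}$ at $\lambda=n^{-3/(3+2p)}$, where Theorem 2 applies. The condition $p>1/2$ also gives $1/(1+2p)<2/(3+2p)$. By Theorem 3(b), every $\lambda\le\underline\lambda$ is therefore worse by a power of $n$. This proves Corollary 4.

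For Proposition 5, let $f\in\mathcal H$. By (K1b), on at least half of $\Gamma$ we have $|f(u,t)-f(u,0)|\le1/2$ for $|t|\le c/(1+\|f\|)$. On one side of each such segment $yf\le1/2$. Hence $L(f)\gtrsim1/(1+\|f\|)$.

For $\lambda=w^3>0$, comparison with $f_w$ gives $\mathbb E\|\hat f_\lambda\|^2\lesssim\lambda^{-2/3}$. Lemma 11 gives $\mathbb E\|\hat f_\lambda\|^2\lesssim\tau^{-2}$ for all $\lambda\ge0$. Jensen's inequality completes the proof. ∎

## C Known results

**(K1) Sobolev inequalities.** Fix $\gamma\in(1-p,\min\{1,\xi/2\})$ and $\eta\in(0,\min\{1,s-5/2\})$. Both intervals are nonempty because $d+\xi>5$. The following hold for $f\in\mathcal H$.

(a) $|f(x)-f(x')|\lesssim|x-x'|^\gamma\|f\|$.

(b) The function $S_f(u)=\|\partial_tf(u,\cdot)\|_{C^{1,\eta}[-t_0,t_0]}$ satisfies $\int_\Gamma S_f^2\lesssim\|f\|^2$. This is the one dimensional Sobolev embedding, applied along normal lines.

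(c) $\|\nabla f\|_{L^j}\lesssim\|f\|$ for $j=2$, and also for $j=2d$ if $\xi\ge1$. By Hardy's inequality, the same bound holds for $(f-f^\circ)/t$ in the tube.

**(K2) Polynomial approximation** (Dupont and Scott, 1980). On a box with sides of order $h$, there is a polynomial $\pi$ of degree less than $s$ such that
$$\sup|f-\pi|\le Ch^{s-d/2}|f|_{H^s(\mathrm{box})}.$$
Here $|\cdot|_{H^s}$ is the top order Sobolev–Slobodeckij seminorm. Its square is superadditive over disjoint boxes.

**(K3) Disjoint bumps.** Fix a smooth $\chi$ with $0\le\chi\le1$, supported in the unit ball and equal to one on the ball of radius $1/2$. If the open balls $B(x_j,r_j)$ are disjoint and $r_j\le1$, then
$$\Big\|\sum_jc_j\,\chi\Big(\frac{\cdot-x_j}{r_j}\Big)\Big\|^2\lesssim\sum_jc_j^2r_j^{-\xi}.$$
For integer $l\ge0$, the squared $H^l$ norm is $O(\sum_jc_j^2r_j^{d-2l})$ by scaling. The case $l=s$ follows by interpolation.

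**(K4) Bernstein's inequality in Hilbert space** (Pinelis, 1994). Let $\phi$ take values in a separable Hilbert space, with $\|\phi(x)\|\le b1_A(x)$. Let $\alpha\ge\max\{P(A),1/n\}$. Then, for all $l\ge1$,
$$\mathbb P\Big(\|(P_n-P)\phi\|\ge Clb\sqrt{\alpha/n}\Big)\le2e^{-l}.$$
We call this an exponential tail at scale $b\sqrt{\alpha/n}$.

**(K5) Semiclassical calculus** (Zworski, 2012, Chapters 4, 9 and 14). Let $\Psi^j$ denote the pseudodifferential operators of order $j$ with small parameter $\sigma$.

- These classes are invariant under smooth changes of coordinates. Under composition, orders add and principal symbols multiply. An element of $\Psi^j$ with zero principal symbol belongs to $\sigma\Psi^{j-1}$.
- On a closed manifold, an element of $\Psi^j$ whose principal symbol is at least $c(1+|\omega|^2)^{j/2}$ is invertible for small $\sigma$, with inverse in $\Psi^{-j}$.
- Elements of $\Psi^0$ are bounded on $L^2$ uniformly in $\sigma$. Their commutators with smooth vector fields are again in $\Psi^0$, so they are also uniformly bounded on each ordinary Sobolev space $H^N$.
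- If $A\in\Psi^0$ has principal symbol $a_0$ and $\varphi$ is a fixed smooth function, then $A\varphi=a_0(\cdot,0)\varphi+O(\sigma)$ in each $H^N$.
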